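# THE SHAPE OF LOCAL MINIMA OF THE DUAL ACTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask which closed curves can be local minima of the dual action of a convex, superlinear Hamiltonian. For smooth Hamiltonians with positive definite Hessian, we give necessary and sufficient conditions on the curve alone, and we find the least Morse index that a given simple trajectory can have. Two sharp restrictions follow. In $n$ degrees of freedom, a local minimum contained in a ball of radius $R$ has action at most $n\pi R^2$, even if the Hamiltonian is only $C^1$. In two degrees of freedom, for smooth Hamiltonians with positive definite Hessian, a knotted trajectory has Morse index at least two.

**1. Introduction.** Write $z=(x,p)\in\mathbb R^n\times\mathbb R^n$, and set $\sigma(x,p)=(-p,x)$ and $\omega(z,w)=\langle z,\sigma w\rangle$. Hamilton's equations then read

$$\sigma\dot z=\nabla H(z). \tag{1.1}$$

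Fix $T>0$. A *loop* is a $T$-periodic $C^1$ map into $\mathbb R^{2n}$, and a *trajectory* is a nonconstant loop satisfying (1.1). If $G$ is the convex conjugate of $H$, the *action* and the *dual action* of a loop are

$$A(z):=\frac12\int_0^T\omega(z,\dot z)\,dt,\qquad J_T(z):=\int_0^TG(\sigma\dot z)\,dt-A(z).$$

Clarke [**6**] showed that trajectories can be found as local minima of $J_T$ when no global minimum exists. We study the inverse question. *Which curves are local minima of the dual action of some convex Hamiltonian, and what do such curves look like?*

Our *basic hypothesis* is that of [**6**]: $H$ is convex, $C^1$ and superlinear, and $H(z)>H(0)=0$ for $z\ne0$. We call $H$ *regular* if, in addition, it is $C^\infty$ with positive definite Hessian away from the origin. A trajectory of a regular Hamiltonian has a *Morse index*, the index of the second variation of $J_T$. "Local minimum" refers to the $C^1$ topology on loops. This weak requirement is met by the trajectories obtained from the problems $P_T^\gamma$ of [**6**].

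The answer involves a quadratic form that does not depend on $H$. For a loop $z$ and a real function $f\in L^2(0,T)$, set

$$z_f(t):=\int_0^tf(s)\dot z(s)\,ds.$$

We say that $f$ *closes* $z$ if $z_f(T)=0$. In that case $z_f$ is a closed curve with tangents parallel to those of $z$, and we define the *area form* by $a(f):=A(z_f)$. Let $X$ be the space of closing functions of mean zero. We denote by $m(z)$ the supremum of the dimensions of subspaces of $X$ on which $a$ is positive definite. The number $m^*(z)\ge m(z)$ is defined in the same way with "nonnegative" in place of "positive definite".

We also need a convexity condition on a smooth loop:

$$(\mathrm C)\qquad \omega(\dot z,\ddot z)>0,\qquad \omega(z(t)-z(s),\dot z(t))>0\quad\text{for }s\not\equiv t \pmod T.$$

It holds for every trajectory of minimal period $T$ of a regular Hamiltonian, by (1.1) and strict convexity.

THEOREM 1.1. (i) *Under the basic hypothesis, a trajectory $z$ which is a local minimum of $J_T$ satisfies $m(z)=0$ and has minimal period $T$.*

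(ii) *A smooth loop $z$ is, up to translation, a locally minimizing trajectory of some regular Hamiltonian if and only if it satisfies* (C) *and its area form is negative definite on $X$.*

(iii) *Every smooth loop $z$ satisfying* (C) *is, up to translation, a trajectory of a regular Hamiltonian. The least value of its Morse index over all such Hamiltonians is $m^*(z)$.*

The condition $m(z)=0$ implies $a(1,f)^2\ge a(1)a(f)$ for every closing $f$, where $a(\cdot,\cdot)$ is the polar form. For a plane oval this is Minkowski's inequality for mixed areas. Area forms of this kind appear in Bavard and Ghys [**4**] for plane polygons, and in Haim-Kislev's formula [**12**] for the least action on a polytope. The first inequality in (C) was studied by Albers and Tabachnikov [**3**].

Part (i) removes the hypothesis that $H$ be radially increasing in $p$ from [**6**, Theorems 1.1(i) and 4.1]. For $C^2$ Hamiltonians, the deduction of minimal period from low index is due to Ekeland and Hofer [**10**]; see also Dong and Long [**8**].

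The next result limits the size of a local minimum.

THEOREM 1.2. *Under the basic hypothesis, a trajectory $z$ contained in a ball of radius $R$ satisfies*

$$A(z)\le\bigl(n+\lfloor m(z)/2\rfloor\bigr)\pi R^2 .$$

*In particular, a local minimum satisfies $A(z)\le n\pi R^2$. If $H$ is regular, $m(z)$ may be replaced by the Morse index.*

*These bounds are sharp. For $n\ge2$ and $d\ge0$ there are trajectories of regular Hamiltonians, of minimal period $T$ and Morse index $2d$, for which $A(z)/\pi R^2$ is arbitrarily near $n+d$. When $d=0$ they are local minima.*

For the closed characteristic of least action on a convex hypersurface inside the ball, the bound is $\pi R^2$ (Croke and Weinstein [**7**]). The usual comparison between action and index for the other characteristics assumes a lower bound on the Hessian; see Ekeland [**9**] and Wang [**20**, Lemma 4.1]. Theorem 1.2 assumes none, and only the trajectory itself has to lie in the ball. The factor $n$ comes from local minima that are arbitrarily close to a circle traversed $n$ times.

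When $n=2$, a trajectory of a regular Hamiltonian traces a knot in its energy surface, which is a three-sphere. We determine the index at which knotting begins.

THEOREM 1.3. *Let $n=2$.*

(i) *If $H$ is regular, a trajectory of Morse index $0$ or $1$ has minimal period $T$ and is unknotted.*

(ii) *A knotted closed characteristic on a smooth compact convex hypersurface of positive curvature in $\mathbb R^4$ has Conley–Zehnder index at least $5$.*

(iii) *For every odd $l\ge3$, the $(2,l)$ torus knot occurs as a trajectory of a regular Hamiltonian with Morse index $2$ and Conley–Zehnder index $5$.*

Here the Conley–Zehnder index is the lower semicontinuous one of Hofer, Wysocki and Zehnder [**14**], which is at least $3$ on such hypersurfaces. Abbondandolo, Edtmair and Kang [**1**] proved by holomorphic curve methods that characteristics of least action are unknotted. Hainz and Hamenstädt [**13**] treated index $3$ under a pinching condition on the curvatures. Theorem 1.3 needs neither least action nor pinching, and it includes Morse index one, the index of a nondegenerate mountain pass. At the next index, knots of every genus occur.

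An unknotted characteristic on such a hypersurface has self-linking number $-1$ [**16**, Theorem 1.2], and therefore bounds a disc-like global surface of section [**15**, Theorem 1.7]. The trajectories in (i) thus have both properties.

In §2 we compare the area form with the dual action and construct the Hamiltonians of least index. §3 derives the geometric consequences of a bound on $m(z)$. The examples, and the proofs of the three theorems, are in §4.

**2. The area form and the second variation.** The action extends to periodic $H^1$ curves. It is invariant under translations, is weakly sequentially continuous, and satisfies

$$A(\zeta+\eta)=A(\zeta)+A(\eta)+\int_0^T\omega(\zeta,\dot\eta)\,dt. \tag{2.1}$$

Along a trajectory, $H$ has a constant value $E>0$. Convexity gives $\omega(z,\dot z)=\langle z,\nabla H(z)\rangle\ge E$, so that

$$2A(z)\ge TE>0. \tag{2.2}$$

2.1. *A necessary condition.* Under the basic hypothesis $J_T$ need not have a second variation. There is nevertheless a family of competitors on which it is exactly quadratic.

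PROPOSITION 2.1. *If a trajectory $z$ is a local minimum of $J_T$, then $m(z)=0$.*

PROOF. Let $g\in X$ be continuous and periodic, with $|g|<1$. Define a loop $w$ by

$$\tau(t):=\int_0^t(1+g)\,ds,\qquad w(\tau(t)):=z(t)+z_g(t).$$

Then $\dot w(\tau(t))=\dot z(t)$. Fenchel's equality gives $G(\sigma\dot z)=\omega(z,\dot z)-E$. Since $g$ has mean zero,

$$\int_0^TG(\sigma\dot w)\,d\tau=\int_0^TG(\sigma\dot z)\,dt+\int_0^Tg\,\omega(z,\dot z)\,dt.$$

By (2.1), $A(w)=A(z)+a(g)+\int g\,\omega(z,\dot z)\,dt$. Hence

$$J_T(w)=J_T(z)-a(g).$$

When $g$ is scaled to zero, $w$ tends to $z$ in $C^1$, so $a(g)\le0$. Continuous periodic functions are dense in $X$, because $X$ is closed and of finite codimension in $L^2$. □

2.2. *A lower bound for the Morse index.* For a quadratic form, $\operatorname{ind}$ denotes the largest dimension of a negative definite subspace, and $\operatorname{ind}^*$ that of a nonpositive one. Given a continuous, periodic, positive definite matrix $S(t)$, set

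$$Q_S(\zeta):=\int_0^T\langle S^{-1}\sigma\dot\zeta,\sigma\dot\zeta\rangle\,dt-2A(\zeta)$$

on periodic $H^1$ curves modulo constants. This is a compact perturbation of a coercive form, and its kernel consists of the classes of periodic solutions of $\sigma\dot\zeta=S\zeta$. For regular $H$ and $S=H''(z)$, it is the second variation of $J_T$ at $z$, and $\dot z$ lies in its kernel.

Let $z$ be a smooth loop and put $y=\dot z$. A periodic $H^1$ function $u$ closes $y$ exactly when $\dot u\in X$. In that case integration by parts gives $y_u=uy-z_{\dot u}+\text{const}$. Since $\omega(uy,\dot u\,y)=0$, (2.1) yields

$$\int_0^T\omega(y,\dot y)u^2\,dt-2A(y_u)=-2a(\dot u). \tag{2.3}$$

PROPOSITION 2.2. *A trajectory $z$ of a regular Hamiltonian has Morse index at least $m^*(z)$.*

PROOF. Put $S=H''(z)$ and $y=\dot z$, so that $Sy=\sigma\dot y$. For $g\in X$ let $u(t)=\int_0^tg$. Then (2.3) says that $Q_S(y_u)=-2a(g)$. If $y_u$ belongs to the kernel of $Q_S$, then $uy=y_u+\text{const}$. Hence $z_g$ is constant and $g=0$.

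A subspace of $X$ on which $a\ge0$ therefore gives a subspace of the same dimension on which $Q_S\le0$, and which meets the kernel only in $0$. Such a subspace projects injectively into the negative eigenspace of $Q_S$. □

2.3. *Hamiltonians of least index.* Let $y$ be any loop with $\kappa:=\omega(y,\dot y)>0$. We associate with it a matrix of rank one, and a form on the functions $u\in L^2$ that close $y$:

$$S_y:=\kappa^{-1}(\sigma\dot y)(\sigma\dot y)^{\mathsf T},\qquad q_y(u):=\int_0^T\kappa u^2\,dt-2A(y_u).$$

For the inner product with weight $\kappa$, the form $q_y$ is a compact perturbation of the identity. Let $V_y$ be the sum of its eigenspaces with eigenvalues $\lambda\le0$. Then $\dim V_y=\operatorname{ind}^*q_y<\infty$, and $q_y$ is coercive on $V_y^\perp$.

The eigenvalue equation is $(1-\lambda)\kappa u=\omega(y_u+c,\dot y)$, with $c$ constant. If $y$ is smooth, it follows that $V_y$ consists of smooth functions. For a smooth loop $z$ satisfying (C), the identity (2.3) therefore shows that $V_{\dot z}$ contains the constants and that

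$$\operatorname{ind}^*q_{\dot z}=m^*(z)+1. \tag{2.4}$$

LEMMA 1. *For $\varepsilon>0$ sufficiently small, every continuous periodic $S$ with $0<S\le S_y+\varepsilon I$ satisfies $\operatorname{ind}^*Q_S\le\operatorname{ind}^*q_y$.*

PROOF. Write $\dot\zeta=u\dot y+r$ with $r(t)\perp\dot y(t)$. Since $S^{-1}\ge(S_y+\varepsilon I)^{-1}$,

$$Q_S(\zeta)\ge\int_0^T\Bigl\{\frac{\kappa u^2}{1+\varepsilon\kappa/|\dot y|^2}+\frac{|r|^2}{\varepsilon}\Bigr\}dt-2A(\zeta).$$

If the assertion fails along a sequence $\varepsilon_j\to0$, we can find $\zeta_j$ with $u_j\perp V_y$ for which the integral equals $1$ and $2A(\zeta_j)\ge1$. Then $r_j\to0$ in $L^2$, and a subsequence of $u_j$ converges weakly to some $u\perp V_y$ that closes $y$. In the limit,

$$2A(y_u)\ge1\ge\int_0^T\kappa u^2\,dt.$$

Thus $u\ne0$ and $q_y(u)\le0$, a contradiction. □

We shall apply the lemma to

$$S_y^\varepsilon:=S_y+\varepsilon\Pi,$$

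where $\Pi(t)$ is the orthogonal projection onto $y(t)^\perp$. This matrix is positive definite, and $S_y^\varepsilon y=\sigma\dot y$. Thus $y$ lies in the kernel of the corresponding form $Q_S$.

The next lemma is a convex extension result of the kind proved by Ghomi [**11**].

LEMMA 2. *Let $z$ be a smooth loop satisfying* (C), *and let $S(t)$ be smooth, periodic and positive definite, with $S\dot z=\sigma\ddot z$. There is a smooth function $H$ on $\mathbb R^{2n}$ such that*

$$\nabla H(z)=\sigma\dot z,\qquad H''(z)=S,$$

*and $c_1I\le H''\le c_2I$ everywhere, for some positive constants $c_1,c_2$.*

PROOF. In a tubular neighborhood of the curve define

$$F(z(t)+\nu):=\langle\sigma\dot z(t),\nu\rangle+\tfrac12\langle S(t)\nu,\nu\rangle,\qquad \nu\perp\dot z(t).$$

On the curve, $F=0$ and $\nabla F=\sigma\dot z$. Differentiation gives $F''\dot z=S\dot z$. The forms $F''$ and $S$ also agree on normal vectors, so $F''(z)=S$.

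There are a compact neighborhood $U$ of the curve and a number $c>0$ such that

$$F(v)\ge F(w)+\langle\nabla F(w),v-w\rangle+c|v-w|^2\qquad(v,w\in U).$$

For nearby $v,w$ this follows from $F''>0$. For the remaining pairs it follows from (C) and continuity.

For $v\in\mathbb R^{2n}$, let $F_1(v)$ be the maximum of the right side over $w\in U$. Then $F_1=F$ on $U$, and $F_1-c|v|^2$ is convex and Lipschitz. A mollification $F_2$ of $F_1$ therefore has bounded Hessian, at least $2cI$.

Choose a cutoff $\chi$ supported in the interior of $U$ and equal to $1$ near the curve. As the mollification is refined, $F_2\to F$ in $C^2$ on the support of $\chi$. Hence $H=\chi F+(1-\chi)F_2$ eventually has the required properties. □

After we translate the minimum point of $H$ to the origin and subtract a constant, $H$ is regular.

PROPOSITION 2.3. *Let $z$ be a smooth loop satisfying* (C). *A translate of $z$ is a trajectory of a regular Hamiltonian, with Morse index $m^*(z)$ and nullity one. If $m^*(z)=0$, it is a local minimum of $J_T$, even for the $L^2$ topology.*

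PROOF. Apply Lemma 2 with $S=S_{\dot z}^\varepsilon$ and $\varepsilon$ small. By Lemma 1 and (2.4), the index and nullity have sum at most $m^*(z)+1$. The nullity is at least one, and the index is at least $m^*(z)$ by Proposition 2.2. This proves the first assertion.

Let $m^*(z)=0$. Since $\nabla G(\sigma\dot z)=z$, we have

$$J_T(z+\zeta)-J_T(z)=\int_0^T\mathcal E(t,\dot\zeta)\,dt-A(\zeta),$$

where

$$\mathcal E(t,v):=G(\sigma\dot z+\sigma v)-G(\sigma\dot z)-\langle z,\sigma v\rangle\ge|v|^2/2c_2.$$

Suppose that the difference is negative along a sequence with $\delta_j:=\|\zeta_j\|_2\to0$. Replace $z+\zeta_j$ by its translate in time and space nearest to $z$ in $L^2$. Then $\zeta_j$ is orthogonal to the constants and to $\dot z$.

From $\|\dot\zeta_j\|_2^2/2c_2\le A(\zeta_j)\le\frac12\delta_j\|\dot\zeta_j\|_2$ we see that $\eta_j:=\zeta_j/\delta_j$ is bounded in $H^1$. A subsequence converges weakly to some $\eta$ with $\|\eta\|_2=1$, orthogonal to the constants and to $\dot z$.

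Let $\chi_j$ be the indicator of the set where $|\dot\zeta_j|\le\delta_j^{1/2}$. The complement of this set has measure $O(\delta_j)$, so $\chi_j\dot\eta_j\to\dot\eta$ weakly. Use Taylor's formula on the set and $\mathcal E\ge0$ elsewhere. Weak lower semicontinuity then gives $Q_S(\eta)\le0$. This is impossible, since $Q_S$ is nonnegative with kernel spanned by $\dot z$. □

**3. Properties of trajectories of low index.**

3.1. *The period.* We shall twice use the following observation:

$$\text{if } m(z)\le1,\ \text{some continuous linear functional on } X \text{ has no zero on }\{a>0\}. \tag{3.1}$$

There is nothing to prove if $m(z)=0$. Otherwise take $a(\cdot,f_0)$, where $a(f_0)>0$. A zero in $\{a>0\}$ would span with $f_0$ a positive definite plane.

PROPOSITION 3.1. *If a trajectory $z$ has period $T/k$ for an integer $k\ge2$, then $m(z)\ge2$.*

PROOF. Let $g$ take constant values $c_1,\dots,c_k$, with sum zero, on consecutive intervals of length $T/k$. Then $g\in X$ and $a(g)=k^{-1}A(z)\sum c_i^2$. By (2.2), this settles the case $k\ge3$. If $k=2$, the time translates of $g$ join $g$ to $-g$ within $\{a>0\}$, and (3.1) gives the result. □

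3.2. *The size of the action.* Identify $(x,p)$ with $p+ix\in\mathbb C^n$. Then $\omega(z,w)=\operatorname{Im}\bar z\cdot w$, and $\sigma\dot y=Sy$ becomes $\dot y=iSy$. Let $S$ be continuous, periodic and positive definite, with fundamental solution $\Phi$. We use two standard facts of index theory; see [**9**, Chapter I], [**17**] and [**19**, §3].

(a) The mean index $\hat\mu(S)$ depends continuously on $S$. If the columns of a complex $n\times n$ matrix $Y(t)$ are solutions whose real span is Lagrangian, and $\theta(t)$ is a continuous argument of $\det Y(t)$, then $\hat\mu(S)=\lim_{k\to\infty}\theta(kT)/\pi k$.

(b) Suppose that $Q_S$ is nondegenerate. The Conley–Zehnder index of the path $\Phi|_{[0,T]}$ is $\mu=n+\operatorname{ind}Q_S$, and $\det(I-\Phi(T))$ has sign $(-1)^{\mu-n}$. Moreover $|\hat\mu(S)-\mu|\le e$, where $2e$ is the number of eigenvalues of $\Phi(T)$ on the unit circle, counted with multiplicity.

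The next estimate bounds rotation by a trace of the Hessian. Chaidez and Edtmair [**5**] use estimates of this type for the volume average of the rotation.

LEMMA 3. *A nonzero $T$-periodic solution of $\sigma\dot y=Sy$ satisfies*

$$\int_0^T\frac{\omega(y,\dot y)}{|y|^2}\,dt\le2\pi\bigl(n+\lfloor\tfrac12\operatorname{ind}Q_S\rfloor\bigr).$$

PROOF. Choose $Y$ as in (a), with $y$ as its first column. Multiplication on the right by a constant invertible real matrix does not change $\dot\theta$. At any given time we may therefore assume that the columns $y_j$ are orthonormal, with $y_1=y/|y|$. Then $Y$ is unitary, and

$$\dot\theta=\operatorname{Im}\operatorname{tr}(Y^*\dot Y)=\sum_j\langle Sy_j,y_j\rangle\ge\frac{\langle Sy,y\rangle}{|y|^2}=\frac{\omega(y,\dot y)}{|y|^2}.$$

The integral in the lemma is consequently at most $\pi\hat\mu(S)$.

For $\lambda<1$ near $1$, the form $Q_{\lambda S}$ is nondegenerate. Its index $d$ is at most $\operatorname{ind}Q_S$, because $Q_{\lambda S}\ge Q_S$. By (b), $\hat\mu(\lambda S)\le n+d+e$, where $e\le n$. If $d$ is odd, the characteristic polynomial of the monodromy is negative at $1$. It then has a real root greater than $1$, and $e\le n-1$. In both cases

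$$\hat\mu(\lambda S)\le2n+2\lfloor d/2\rfloor.$$

Now let $\lambda\to1$. □

PROPOSITION 3.2. *Under the basic hypothesis, a trajectory in a ball of radius $R$ satisfies $A(z)\le(n+\lfloor m(z)/2\rfloor)\pi R^2$.*

PROOF. We may assume $m(z)<\infty$. Let $o$ be any point with $H(o)<E$, and set $y=z-o$. By convexity,

$$\kappa=\omega(y,\dot y)=\langle z-o,\nabla H(z)\rangle\ge E-H(o)>0.$$

Here $q_y(f)=\int\kappa f^2\,dt-2a(f)$. Thus $a$ is positive definite on any subspace where $q_y\le0$. Imposing mean zero costs at most one dimension, so $\operatorname{ind}^*q_y\le m(z)+1$.

Take $S=S_y^\varepsilon$ with $\varepsilon$ small. Since $y$ is in the kernel of $Q_S$, Lemma 1 gives $\operatorname{ind}Q_S\le m(z)$. Lemma 3 now yields

$$A(z)\le\bigl(n+\lfloor m(z)/2\rfloor\bigr)\pi\max_t|z(t)-o|^2 .$$

By continuity this holds whenever $H(o)\le E$, and hence for every $o$ in the convex hull of the trajectory. Choose the point of that hull nearest to the center of the ball. For this point, $|z(t)-o|\le R$. □

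Clarke obtains a local minimum when $T\max\{H(x,p):|x|\le\gamma,\ |p|\le\alpha\}<\gamma\alpha$ [**6**, Theorem 2.1]. There is a necessary condition of a similar form.

COROLLARY. *A locally minimizing trajectory of energy $E$ with $|x|\le\gamma$ and $|p|\le\alpha$ satisfies $TE\le4\pi n\gamma\alpha$.*

Indeed, the symplectic change $(x,p)\mapsto(\lambda x,p/\lambda)$ with $\lambda^2=\alpha/\gamma$ puts the trajectory in a ball with $R^2=2\gamma\alpha$. Apply (2.2) and Propositions 2.1 and 3.2.

3.3. *Separation of arcs.* An *affine relation* among points $y_1,\dots,y_N$ is a real sequence $(\mu_i)$ with $\sum\mu_i=0$ and $\sum\mu_iy_i=0$. Indices are taken cyclically. We call the relation *simple* if it is not zero, and is nonnegative on some interval of indices and nonpositive on the complementary interval.

LEMMA 4. *Let $z$ be a smooth loop satisfying* (C), *and let $t_1<\dots<t_N<t_1+T$. For an affine relation $\mu$ among the points $z(t_i)$, let $g_\mu$ be the periodic step function of mean zero with jump $\mu_i$ at $t_i$. Then $g_\mu\in X$. If $\mu$ is simple, then $a(g_\mu)>0$.*

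PROOF. Summation by parts gives $\int g_\mu\dot z\,dt=-\sum\mu_iz(t_i)=0$.

Let $\mu$ be simple. Then $g_\mu$ rises once and falls once in a period. Place the origin of time at the start of the arc where $g_\mu>0$; this does not affect $a(g_\mu)$. On $[0,T]$ we have $g_\mu=g_+-g_-$, where the support of $g_+$ precedes that of $g_-$. Each of $g_\pm$ is a nonzero positive combination of indicators of nested intervals.

Extend the area form to all of $L^2(0,T)$ by

$$a(f,g)=\frac14\iint\operatorname{sgn}(t-s)\,\omega(\dot z(s),\dot z(t))f(s)g(t)\,ds\,dt.$$

For intervals $I'\subset I=[s_0,s_1]$ of positive length, (C) gives

$$a(1_I,1_{I'})=\frac14\int_{I'}\bigl\{\omega(z(t)-z(s_0),\dot z(t))+\omega(z(t)-z(s_1),\dot z(t))\bigr\}dt>0.$$

Hence $a(g_\pm)>0$. On the other hand,

$$a(g_+,g_-)=\tfrac14\,\omega\Bigl(\int g_+\dot z\,dt,\int g_-\dot z\,dt\Bigr)=0,$$

because the two vectors are equal. Thus $a(g_\mu)=a(g_+)+a(g_-)>0$. □

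PROPOSITION 3.3. *For any $n$, disjoint arcs of a locally minimizing trajectory of a regular Hamiltonian have disjoint convex hulls.*

PROOF. By Propositions 2.1 and 3.1, the trajectory has $m(z)=0$ and minimal period $T$, so (C) holds. A common point of the two hulls would give a simple relation, contrary to Lemma 4. □

3.4. *Unknottedness.* A closed polygon $\Gamma$ in $\mathbb R^4$, with at least three vertices, all distinct, will be called *exposed* if each of its sides is an edge of its convex hull $B$. If $\dim B=4$, then $\Gamma$ is a knot in $\partial B$. If $\dim B<4$, we declare it unknotted.

Whenever $\Gamma$ lies on the boundary of a four-dimensional convex polytope $D$, this agrees with its knot type in $\partial D$. When $\dim B=4$, use radial projection from an interior point of $B$. Otherwise $\Gamma$ lies in a hyperplane. If the hyperplane meets the interior of $D$, then $\Gamma$ lies on a polyhedral two-sphere in $\partial D$. If it does not, then $B\subset\partial D$, and $\Gamma$ bounds a polyhedral disc in $B$.

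We use the facts that knot genus is additive under connected sum and vanishes only for the unknot [**18**, Chapter 5].

LEMMA 5. *Let $\Gamma$ be an exposed polygon. Suppose that some linear functional on the affine relations among its vertices vanishes on no simple relation. Then $\Gamma$ is unknotted.*

PROOF. Suppose otherwise, and choose a counterexample $\Gamma=y_1\cdots y_N$ of least genus $g_0>0$. Then $\dim B=4$ and $N\ge5$. We shall produce a counterexample of genus $g_0/2$.

*Step 1: a family of functions with two zeros.* Write the functional as $\mu\mapsto\sum\phi_i\mu_i$. Consider pairs $F=(\ell,c)$, where $\ell$ is an affine function on $\mathbb R^4$ and $c\in\mathbb R$. The value of $F$ at the $i$th vertex is defined to be $\ell(y_i)+c\phi_i$.

For each proper nonempty interval $I$ of indices, there is a pair $F^I$ which is positive on $I$ and negative on its complement $I^c$. For otherwise Gordan's theorem of the alternative would give a simple relation with $\sum\phi_i\mu_i=0$. We choose the pairs so that $F^{I^c}=-F^I$. Since $\Gamma$ is exposed, we can take $c=0$ whenever $I$ or $I^c$ has at most two elements.

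Represent $I=[i,j]$ by the point of $S^2$ with longitude $\pi(i+j)/N$ and latitude $\pi(|I|/N-1/2)$. Complementary intervals are then antipodal. Consider the quadrilaterals, with sides straight in these coordinates, whose corners are

$$[i,j],\quad[i-1,j],\quad[i-1,j+1],\quad[i,j+1]\qquad(1\le j-i+1\le N-3).$$

They tile a centrally symmetric band. One boundary curve of the band passes through the intervals with at most two elements, and the other through their complements. Bilinear interpolation extends $I\mapsto F^I$ to a continuous odd family $(\ell,c)$ on the band, with $c=0$ on its boundary.

On the quadrilateral displayed, every member of the family is positive on $[i,j]$ and negative outside $[i-1,j+1]$. Both sets of indices are nonempty. The function obtained by interpolating its values along the sides of $\Gamma$ therefore has exactly two zeros, and changes sign at each.

*Step 2: bisecting the genus.* Let $Z$ be the subset of the band where $c=0$. At a point of $Z$, the hyperplane $\ell=0$ cuts $\partial B$ in a two-sphere which $\Gamma$ crosses at exactly two points. This expresses the knot as a connected sum $K_+\#K_-$, according to the sign of $\ell$. Set

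$$\Delta:=\operatorname{genus}K_+-\operatorname{genus}K_- .$$

The function $\Delta$ is odd on $Z$. It is also locally constant. To see this, fix $\ell$ and take $\delta>0$ small. The polygon crosses the shell $|\ell|\le\delta$ in two monotone arcs, so the summands in the balls $\ell\ge\delta$ and $\ell\ge-\delta$ both have the type of $K_+$. For a nearby $\ell'$, the ball $\ell'\ge0$ lies between these two. Its summand has the same genus, by additivity.

Extend $c$ by zero over the two polar caps. Extend $\Delta$ over each cap by its constant value on the boundary. By Tietze's theorem, followed by taking the odd part, $\Delta$ extends further to a continuous odd function on $S^2$. The Borsuk–Ulam theorem gives a common zero of $c$ and $\Delta$. If it lies in a cap, the boundary of that cap also consists of common zeros. We thus obtain an $\ell$ for which both $K_+$ and $K_-$ have genus $g_0/2$.

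*Step 3: passing to a summand.* Let $y_i,\dots,y_j$ be the vertices where $\ell>0$. Let $y'\in[y_{i-1},y_i)$ and $y''\in(y_j,y_{j+1}]$ be the zeros of $\ell$ on $\Gamma$. The polygon

$$\Gamma':=y'y_i\cdots y_jy''$$

lies on the boundary of $D=B\cap\{\ell\ge0\}$. It represents $K_+$, since its closing side is a straight segment in the convex three-cell $D\cap\{\ell=0\}$. It is also exposed: the closing side is the intersection of its hull with $\ell=0$, and its other sides are edges of $D$. The same construction applies to $K_-$. As a triangle is unknotted, it follows that $y_{i-1}\ne y_{j+1}$.

In an affine relation among the vertices of $\Gamma'$, substitute

$$y'=(1-\lambda')y_{i-1}+\lambda'y_i,\qquad y''=(1-\lambda'')y_{j+1}+\lambda''y_j,$$

where $0\le\lambda',\lambda''<1$. This gives an injective linear map into the relations of $\Gamma$. Each substitution adds a nonnegative multiple of a coefficient to its neighbor, and then multiplies that coefficient by a positive number. Neither operation increases the number of cyclic sign changes. Simple relations are therefore sent to simple relations.

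Pulling back the functional shows that $\Gamma'$ satisfies the hypothesis of the lemma. Its genus is $g_0/2$, contrary to the choice of $\Gamma$. □

PROPOSITION 3.4. *Let $n=2$ and let $H$ be regular. A trajectory with $m(z)\le1$ is unknotted.*

PROOF. By Proposition 3.1 the minimal period is $T$, so (C) holds. If the trajectory lies in a hyperplane, it lies on a smooth two-sphere in its strictly convex energy surface, and is unknotted.

Otherwise, fix a point $o$ interior to the hull of five points of the trajectory. Inscribe a polygon $\Gamma$ of small mesh whose vertices $z(t_i)$ include these five. Radial projection from $o$ takes the trajectory to a smooth knot in $S^3$, and $\Gamma$ to an inscribed geodesic polygon. For small mesh the two have the same knot type.

We check that $\Gamma$ is exposed. The function $D_t(s):=\omega(z(t)-z(s),\dot z(t))$ is the restriction to the curve of an affine function, and it has its minimum $0$ at $s=t$. By (C), there are $\delta,c>0$, independent of $t$, such that $D_t$ is strictly convex on $[t-\delta,t+\delta]$ and at least $c$ on the rest of the circle. The intermediate value theorem gives $t\in(t_i,t_{i+1})$ with $D_t(t_i)=D_t(t_{i+1})$. For small mesh, $D_t$ is strictly larger at every other vertex. Hence $[z(t_i),z(t_{i+1})]$ is an edge of the hull.

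Finally, compose $\mu\mapsto g_\mu$ with the functional in (3.1). By Lemma 4, the result vanishes on no simple relation. Lemma 5 completes the proof. □

**4. Examples and proofs of the main theorems.** One family of curves supplies all the extremal examples. By a change of time scale we may take $T=2\pi$.

PROPOSITION 4.1. *Let $0<k_1<\dots<k_n$ be integers with greatest common divisor $1$, and let $r_j>0$. The loop*

$$z(t)=(r_1e^{ik_1t},\dots,r_ne^{ik_nt}) \tag{4.1}$$

*satisfies* (C), *and $A(z)=\pi\sum k_jr_j^2$. If the $k_j$ are consecutive, or if $r_2,\dots,r_n$ are sufficiently small relative to $r_1$, then*

$$m(z)=m^*(z)=2(k_1-1).$$

PROOF. We have $\omega(z,\dot z)=\sum k_jr_j^2$, $\omega(\dot z,\ddot z)=\sum k_j^3r_j^2$, and

$$\omega(z(t)-z(s),\dot z(t))=\sum k_jr_j^2\bigl(1-\cos k_j(t-s)\bigr).$$

This proves the first assertions. A real function $g=\sum c_le^{ilt}$ belongs to $X$ exactly when $c_0=c_{k_1}=\dots=c_{k_n}=0$. Integrating $g\dot z$ term by term gives

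$$a(g)=2\pi\sum_{\substack{l\ge1\\ l\ne k_1,\dots,k_n}}|c_l|^2\sum_{j=1}^n\frac{k_j^3r_j^2}{k_j^2-l^2}.$$

The inner sum is positive for $l<k_1$ and negative for $l>k_n$. If the $k_j$ are consecutive, no other $l$ occurs. In the second case, the negative term $j=1$ dominates for each of the finitely many remaining $l$. Each coefficient $c_l$ accounts for two real dimensions. □

PROOF OF THEOREM 1.1. Part (i) follows from Propositions 2.1 and 3.1, and part (iii) from Propositions 2.2 and 2.3.

In (ii), sufficiency is Proposition 2.3. For necessity, a locally minimizing trajectory has minimal period $T$ by (i), and so satisfies (C). Its Morse index is zero, whence $m^*(z)=0$ by Proposition 2.2. □

PROOF OF THEOREM 1.2. The inequalities follow from Proposition 3.2 together with Propositions 2.1 and 2.2.

For sharpness take $k_j=d+j$ in (4.1). By Propositions 4.1 and 2.3, a translate of this loop is a trajectory of Morse index $2d$, and a local minimum if $d=0$. It lies on a sphere with $R^2=\sum r_j^2$, and

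$$\frac{A(z)}{\pi R^2}=\frac{\sum(d+j)r_j^2}{\sum r_j^2}.$$

This tends to $n+d$ when $r_n=1$ and the other radii tend to zero. □

PROOF OF THEOREM 1.3. Part (i) follows from Propositions 2.2, 3.1 and 3.4.

For (ii), let $\rho$ be the gauge of the hypersurface with respect to an interior point, and let $1<\beta<2$. Any positive multiple of $\rho^\beta$ is a regular Hamiltonian. For these Hamiltonians the Morse index is Ekeland's index of the closed characteristic, which in $\mathbb R^4$ equals its Conley–Zehnder index minus $3$ (see [**9**], [**17**, Chapter 15] and [**2**]). Now apply (i).

For (iii), take $z=(e^{2it},re^{ilt})$ with $r$ small, so that $m^*(z)=2$. Let $H$ be given by Lemma 2 with $S=S_{\dot z}^\varepsilon$, and let $\Sigma$ be its level surface through $z$. The origin is the mean value of $z$, so it lies strictly inside $\Sigma$. Radial projection shows that $z$ is a $(2,l)$ torus knot in $\Sigma$.

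Let $\rho$ be the gauge of $\Sigma$, let $h$ be the constant $\omega(z,\dot z)$, and put $H_\beta=h\rho^\beta/\beta$. Along the curve,

$$\nabla H_\beta=h\nabla\rho=\sigma\dot z,\qquad H_\beta''=h\rho''+O(\beta-1).$$

The form $h\rho''$ agrees with $S_{\dot z}^\varepsilon$ on the tangent hyperplane of $\Sigma$ and annihilates $z$. The matrix $S_{\dot z}$ also annihilates $z$, since $\omega(z,\ddot z)=0$. Therefore

$$H_\beta''(z)=S_{\dot z}+O(\varepsilon+\beta-1).$$

For small $\varepsilon$ and $\beta-1$, Lemma 1 and (2.4) bound the sum of the index and nullity by $3$. The nullity is at least one, so by Proposition 2.2 the Morse index for $H_\beta$ is exactly $2$. The Conley–Zehnder index is then $5$. □
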